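# A short proof of Blackwell optimality for controlled diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jasso-Fuentes and Hernández-Lerma (2009) studied a nondegenerate, uniformly exponentially ergodic diffusion with controlled drift. Their main theorem states that $m$-discount optimal and Blackwell optimal stationary policies exist and are the maximizers in a chain of Hamilton–Jacobi–Bellman equations. We give a short proof of a corrected form of this theorem, using neither a Laurent series nor any earlier existence theorem of control theory. There are two corrections: the equations and the maximizers are understood almost everywhere, with Sobolev solutions, and the Lyapunov function must satisfy a transversality condition. This condition is automatic in dimension one, for a bounded diffusion coefficient, and for a Lyapunov function of polynomial growth. Examples show that the theorem is false if either correction is omitted.

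*Keywords:* Controlled diffusions; Blackwell optimality; sensitive discount optimality; policy improvement; transversality

2020 Mathematics Subject Classification: Primary 93E20; 60J60

## 1. Introduction

The long-run average reward cannot separate two policies whose rewards differ only during a transient period. Comparing their discounted rewards as the discount rate $\alpha$ tends to $0$ can. A comparison up to $o(\alpha^m)$ gives *$m$-discount optimality*, and an exact comparison for all small $\alpha$ gives *Blackwell optimality*. We consider these criteria for the system

$$dx(t)=b(x(t),u(t))\,dt+\sigma(x(t))\,dB(t).$$

For finite Markov decision processes, the criteria and the associated nested optimality equations go back to Blackwell [6] and Veinott [19]. Puterman [16] treated diffusions on a compact interval, and Prieto-Rumeau and Hernández-Lerma [15] treated denumerable continuous-time chains. The result for diffusions in $\mathbb R^n$ is Theorem 5.1, with Corollary 5.1, of Jasso-Fuentes and Hernández-Lerma [12]. Their proof, the only one we know in this setting, expands each discounted reward in a Laurent series, identifies the coefficients through Poisson equations, and maximizes them lexicographically. The Hamilton–Jacobi–Bellman (HJB) equations are solved by quoting the theory of bias optimality [11], which in turn quotes the theory of ergodic control.

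Our proof consists of one identity (Lemma 3.2), one step of policy improvement (Proposition 4.1), and a comparison of two policies at the first equation that separates them. It quotes only standard facts about a single diffusion and its generator, and measurable selection.

The statement in [12] is false as printed, so we prove it with two corrections.

1. Solutions are taken in $W^{2,p}_{\rm loc}$ instead of $C^2$, and an optimal policy attains the maxima almost everywhere instead of everywhere. Example 6.2 shows that both changes are needed.
2. We add a transversality condition, Assumption 2.5. Without it, even a $(-1)$-discount optimal policy may fail to exist (Example 6.1). The condition is tacit in [12]: it is equivalent to the uniqueness of the constant in the Poisson equation, asserted in [12, Theorem 4.1], when that assertion is read in the Sobolev class. It follows from the other assumptions if $n=1$, if $\sigma$ is bounded, or if the Lyapunov function has polynomial growth (Proposition 6.1).

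Several ingredients are borrowed. The passage from one equation to the next is the '$m$-bias problem' of [12]. Cao and Zhang [7], [20] replaced Laurent series by difference formulas in finite models, and our (3.3) is such a formula. Policy improvement is due to Howard [10]; see [14] and [2] for general state spaces and for diffusions. Vanishing discount limits, elliptic compactness, and the almost-everywhere description of average optimal policies are standard [3], [4]. The main shortcut here is to pass to the limit along an *arbitrary* maximizing sequence of policies and then improve *once*. This needs no regularity of the action sets beyond measurability, so the same argument solves every equation in the chain.

Section 2 contains the model and the facts we quote. Sections 3–5 contain the whole proof. Section 6, which the proof does not use, justifies the two corrections, and Section 7 contains some remarks.

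Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, $O_R:=\{x:|x|<R\}$, and 'a.e.' refers to Lebesgue measure.

## 2. Model definition and optimality criteria

Let $B(\cdot)$ be an $\ell$-dimensional Brownian motion, and consider

$$dx(t)=b(x(t),u(t))\,dt+\sigma(x(t))\,dB(t),\qquad x(0)=x\in\mathbb R^n, \tag{2.1}$$

with controls in a subset $U$ of a Euclidean space. Assumptions 2.1–2.4 below are those of [12].

**Assumption 2.1.** *The set $U$ is compact. The drift $b$ is continuous, and Lipschitz in $x$ uniformly in $u$. The matrix $\sigma$ is Lipschitz, and $a:=\sigma\sigma^\top\ge\gamma I$ for some $\gamma>0$.*

The set $\mathbb F$ of *stationary policies* consists of the Borel maps $f:\mathbb R^n\to U$. With $u(t)=f(x(t))$, equation (2.1) defines a nonexplosive Markov process [4, Section 2.2]. We write $\mathrm E^f_x$ for its expectation and $\tau_R$ for its exit time from $O_R$. Put

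$$L^uh(x):=b(x,u)\cdot\nabla h(x)+\tfrac12\operatorname{tr}(a(x)\nabla^2h(x)),\qquad L^fh(x):=L^{f(x)}h(x).$$

### 2.1. Ergodicity

**Assumption 2.2.** *There are $w\in C^2(\mathbb R^n)$ and $d\ge c>0$ such that $w\ge1$, $w(x)\to\infty$ as $|x|\to\infty$, and $L^uw\le-cw+d$ for all $u\in U$.*

Itô's formula and Fatou's lemma give

$$\mathrm E^f_x\,w(x(t))\le e^{-ct}w(x)+d/c. \tag{2.2}$$

Each $f\in\mathbb F$ has a unique invariant probability measure $\mu_f$. This measure is *equivalent to Lebesgue measure*, and $\mu_f(w)\le d/c$; see [4, Chapter 2].

Let $B_w$ be the space of Borel functions $v$ on $\mathbb R^n\times U$ with $\|v\|_w:=\sup_{x,u}|v(x,u)|/w(x)<\infty$. It includes functions of $x$ alone. We write $v_f(x):=v(x,f(x))$ and $\mu_f(v):=\int v_f\,d\mu_f$.

**Assumption 2.3.** *There are $C,\delta>0$ such that, for all $f\in\mathbb F$, $v\in B_w$, $x\in\mathbb R^n$, and $t\ge0$,*

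$$|\mathrm E^f_x\,v_f(x(t))-\mu_f(v)|\le Ce^{-\delta t}\|v\|_w\,w(x).$$

### 2.2. Optimization problems

**Assumption 2.4.** *The reward rate $r\in B_w$ is continuous, and locally Lipschitz in $x$ uniformly in $u$.*

The additional hypothesis is the following.

**Assumption 2.5.** (*Transversality.*) *Every $f\in\mathbb F$ satisfies*

$$\lim_{R\to\infty}\mathrm E^f_x\big[e^{-\alpha\tau_R}w(x(\tau_R))\big]=0\quad\text{for all }\alpha>0,\ x\in\mathbb R^n. \tag{2.3}$$

For $\alpha>0$, and for $v$ in $B_w$ or of constant sign, define

$$V^f_\alpha v(x):=\mathrm E^f_x\int_0^\infty e^{-\alpha t}v_f(x(t))\,dt.$$

Thus $V^f_\alpha r$ is the discounted reward of $f$.

**Definition 2.1.** Let $m\ge-1$ be an integer. A policy $f^*\in\mathbb F$ is *$m$-discount optimal* if

$$\liminf_{\alpha\downarrow0}\alpha^{-m}\big[V^{f^*}_\alpha r(x)-V^f_\alpha r(x)\big]\ge0\quad\text{for all }f\in\mathbb F,\ x\in\mathbb R^n.$$

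It is *Blackwell optimal* if, for all $f$ and $x$, there is $\alpha^*(x,f)>0$ such that the bracket is nonnegative for $0<\alpha<\alpha^*(x,f)$.

### 2.3. Standard tools

Fix $p\in(n,\infty)$ and let $\mathcal H:=W^{2,p}_{\rm loc}(\mathbb R^n)\cap B_w$. Its elements are $C^1$ by Sobolev's embedding. We quote three facts, in which $f\in\mathbb F$ and $\alpha>0$.

**(S1)** *Itô–Krylov formula* [13, Sections 2.2 and 2.10]. The process spends zero time in any Lebesgue null set. For $h\in W^{2,p}(O_R)$ and $x\in O_R$,

$$h(x)=\mathrm E^f_x\int_0^{\tau_R}e^{-\alpha t}(\alpha h-L^fh)(x(t))\,dt+\mathrm E^f_x\big[e^{-\alpha\tau_R}h(x(\tau_R))\big].$$

**(S2)** *Linear elliptic equations* [8, Theorems 9.15 and 9.11]. For bounded Borel $v$ and $C^2$ boundary data, the Dirichlet problem for $\alpha h-L^fh=v$ has a solution in $W^{2,p}(O_R)$. Also, every $h\in W^{2,p}(O_{2R})$ satisfies

$$\|h\|_{W^{2,p}(O_R)}\le C_R\big(\|h\|_{L^p(O_{2R})}+\|L^fh\|_{L^p(O_{2R})}\big),$$

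with $C_R$ independent of $f$. Hence, if $h_j$ and $L^{f_j}h_j$ are bounded on each ball uniformly in large $j$, then a subsequence of $(h_j)$ converges on each ball, in $C^1$ and weakly in $W^{2,p}$.

**(S3)** *Measurable selection* [1, Theorems 18.13 and 18.19]. Call $A$ an *action map* if each $A(x)\subset U$ is nonempty and compact, and $\{x:A(x)\cap Z\ne\emptyset\}$ is Borel for each closed $Z$. An action map has a Borel selector. If $\phi$ is continuous on $\mathbb R^n\times U$, then $\max_{u\in A(x)}\phi(x,u)$ is Borel in $x$, and the sets of maximizers form an action map.

For an action map $A$, let $\mathbb F(A):=\{f\in\mathbb F:f(x)\in A(x)\text{ a.e.}\}$. This set is nonempty by (S3).

Assumptions 2.1–2.5 are in force in Sections 3–5.

## 3. The one-step expansion

This section concerns a single policy $f\in\mathbb F$ and a reward $v\in B_w$. With $\kappa:=C/\delta$, Assumption 2.3 gives

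$$\|V^f_\alpha v-\mu_f(v)/\alpha\|_w\le\kappa\|v\|_w. \tag{3.1}$$

In particular, $\alpha V^f_\alpha v\to\mu_f(v)$ in the $w$-norm as $\alpha\downarrow0$. The invariance of $\mu_f$ gives

$$\mu_f(V^f_\alpha v)=\mu_f(v)/\alpha, \tag{3.2}$$

and this also holds for any Borel $v$ of constant sign.

**Lemma 3.1.** *The function $V:=V^f_\alpha v$ belongs to $\mathcal H$, and $v_f+L^fV=\alpha V$ a.e.*

*Proof.* Let $h_R$ solve $\alpha h_R-L^fh_R=v_f$ in $O_R$ with zero boundary values. By (S1), $h_R(x)=\mathrm E^f_x\int_0^{\tau_R}e^{-\alpha t}v_f(x(t))\,dt$. So $|h_R|\le V^f_\alpha|v|\in B_w$, and $h_R\to V$ pointwise. By (S2), $V\in\mathcal H$ and the equation passes to the limit. ∎

**Lemma 3.2.** *Let $g\in\mathbb R$ and $h\in\mathcal H$. Suppose that $D:=g-v_f-L^fh$ is a.e. nonnegative or a.e. nonpositive. Then*

$$g-\mu_f(v)=\mu_f(D). \tag{3.3}$$

*If $D=0$ a.e., then, for every $\alpha>0$,*

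$$V^f_\alpha v=g/\alpha+h+\alpha V^f_\alpha(-h). \tag{3.4}$$

*Proof.* Insert $\alpha h-L^fh=(\alpha h+v_f-g)+D$ in (S1) and let $R\to\infty$. The boundary term vanishes by (2.3). Dominated convergence for the parenthesis and monotone convergence for $D$ give

$$h=\alpha V^f_\alpha h+V^f_\alpha v-g/\alpha+V^f_\alpha D.$$

For $D=0$ this is (3.4). Integrating it against $\mu_f$ and using (3.2) gives (3.3). ∎

## 4. The average reward HJB equations

We first solve a single equation with general action sets.

**Proposition 4.1.** *Let $A$ be an action map and let $v\in B_w$ be continuous.*

(a) *There are $g\in\mathbb R$ and $h\in\mathcal H$ such that*

$$g=\max_{u\in A(x)}[v(x,u)+L^uh(x)]\quad\text{a.e.} \tag{4.1}$$

(b) *Given any such pair, let $A'(x)$ be the set of maximizers of $v(x,u)+b(x,u)\cdot\nabla h(x)$ over $A(x)$. Then $A'$ is an action map, $g=\max_{f\in\mathbb F(A)}\mu_f(v)$, and this maximum is attained exactly on $\mathbb F(A')$. Every $f\in\mathbb F(A')$ satisfies (3.4).*

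(c) *The constant $g$ is unique, and $h$ is unique up to an additive constant.*

*Proof.* (a) Write $Th$ for the right-hand side of (4.1), so that

$$Th=\tfrac12\operatorname{tr}(a\nabla^2h)+\max_{u\in A(\cdot)}[v(\cdot,u)+b(\cdot,u)\cdot\nabla h]. \tag{4.2}$$

Let $g:=\sup_{f\in\mathbb F(A)}\mu_f(v)$, which is finite since $\mu_f(w)\le d/c$. Choose $f_j\in\mathbb F(A)$ with $\mu_{f_j}(v)\to g$, and put $h_j:=V^{f_j}_{1/j}v-j\mu_{f_j}(v)$. By (3.1) and Lemma 3.1, $\|h_j\|_w\le\kappa\|v\|_w$ and

$$Th_j\ \ge\ v_{f_j}+L^{f_j}h_j\ =\ \mu_{f_j}(v)+h_j/j\quad\text{a.e.} \tag{4.3}$$

By (S2), a subsequence of $(h_j)$ converges to some $h\in\mathcal H$. Along it, the first term in (4.2) converges weakly in $L^p$ on each ball, and the second converges locally uniformly. The right-hand side of (4.3) tends to $g$ locally uniformly. Weak limits preserve inequalities, so $Th\ge g$ a.e.

By (S3), choose $f\in\mathbb F(A)$ attaining the maximum in (4.2). For this policy $D=g-Th\le0$. But (3.3) and the definition of $g$ give $\mu_f(D)=g-\mu_f(v)\ge0$. Since $\mu_f$ is equivalent to Lebesgue measure, $D=0$ a.e. This is (4.1).

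(b) By (S3), $A'$ is an action map, so $\mathbb F(A')\ne\emptyset$. For $f\in\mathbb F(A)$, equation (4.1) gives $D\ge0$ a.e., and $D=0$ a.e. exactly when $f\in\mathbb F(A')$. Now apply Lemma 3.2.

(c) By (b), neither $g$ nor $\mathbb F(A')$ depends on the solution. If $h$ and $\tilde h$ are two solutions and $f\in\mathbb F(A')$, then (3.4) gives $h-\tilde h=\alpha V^f_\alpha(h-\tilde h)$. The right-hand side tends to a constant as $\alpha\downarrow0$. ∎

The $(-1)$th, $0$th, $1$st, … *average reward HJB equations* are

$$g=\max_{u\in U}[r(x,u)+L^uh^0(x)]\quad\text{a.e.}, \tag{4.4}$$

$$h^k(x)=\max_{u\in U^k(x)}L^uh^{k+1}(x)\quad\text{a.e.},\qquad k=0,1,\dots \tag{4.5}$$

To define the action sets, put $r_{-1}:=r$, $r_k:=-h^k$ for $k\ge0$, and $U^{-1}(x):=U$. For every $x$ and every $k\ge-1$, let $U^{k+1}(x)$ be the set of maximizers of $r_k(x,u)+b(x,u)\cdot\nabla h^{k+1}(x)$ over $U^k(x)$. Finally, set

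$$\mathbb F_k:=\mathbb F(U^{k+1})\quad(k\ge-2),\qquad\mathbb F_\infty:=\bigcap_k\mathbb F_k.$$

Thus $\mathbb F_{-2}=\mathbb F$, and $\mathbb F_m$ consists of the policies that attain a.e. the maxima in the equations numbered $-1,\dots,m$.

**Theorem 4.1.** *For each $m\ge-1$, the equations numbered $-1,\dots,m$ have a solution $g\in\mathbb R$, $h^0,\dots,h^{m+1}\in\mathcal H$. It is unique, except for an additive constant in $h^{m+1}$. Moreover, some $f\in\mathbb F$ satisfies $f(x)\in U^k(x)$ for all $k$ and all $x$. In particular, $\mathbb F_\infty\ne\emptyset$.*

*Proof.* The case $m=-1$ is Proposition 4.1. Let $m\ge0$, and suppose that the earlier equations have been solved. They determine the action map $U^m$, and they determine $h^m=\tilde h+z$ up to the constant $z$. The $m$th equation reads

$$z=\max_{u\in U^m(x)}[-\tilde h(x)+L^uh^{m+1}(x)].$$

By Proposition 4.1 it has a solution, with $z$ unique and $h^{m+1}$ unique up to a constant, and $U^{m+1}$ is an action map. This completes the induction.

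The compact sets $U^k(x)$ decrease in $k$. Their intersection is therefore nonempty, and it meets a closed set if and only if every $U^k(x)$ does. So the intersection is an action map, and (S3) supplies $f$. ∎

By uniqueness, these solutions form a single sequence $g,h^0,h^1,\dots$. Put $g_{-1}:=g$ and $g_k:=0$ for $k\ge0$. The $k$th equation is (4.1) with reward $r_k$, action map $U^k$, and solution $(g_k,h^{k+1})$. Hence Proposition 4.1(b) gives, for all $k\ge-1$,

$$\mu_f(r_k)\le g_k\ \text{ for }f\in\mathbb F_{k-1},\quad\text{with equality if and only if }f\in\mathbb F_k, \tag{4.6}$$

$$V^f_\alpha r_k=g_k/\alpha+h^{k+1}+\alpha V^f_\alpha r_{k+1}\quad\text{for }f\in\mathbb F_k. \tag{4.7}$$

## 5. Blackwell optimality

The first two terms on the right of (4.7) do not depend on the policy. The main theorem follows from this observation.

**Theorem 5.1.** *Suppose that Assumptions 2.1–2.5 hold.*

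(i) *For each integer $m\ge-1$, the set of $m$-discount optimal policies is $\mathbb F_m$.*

(ii) *The set of Blackwell optimal policies is $\mathbb F_\infty$.*

*Proof.* Fix $m\in\{-1,0,\dots,\infty\}$, $f^*\in\mathbb F_m$, and $f\in\mathbb F$. Let $\Delta_\alpha:=V^{f^*}_\alpha r-V^f_\alpha r$. Whenever both policies lie in $\mathbb F_{k-1}$, repeated use of (4.7) gives

$$\Delta_\alpha=\alpha^{k+1}\big(V^{f^*}_\alpha r_k-V^f_\alpha r_k\big), \tag{5.1}$$

and therefore, by (3.1),

$$\lim_{\alpha\downarrow0}\alpha^{-k}\Delta_\alpha(x)=\mu_{f^*}(r_k)-\mu_f(r_k)\quad\text{for all }x. \tag{5.2}$$

*Case 1: $f\notin\mathbb F_m$.* Let $k\le m$ be the least index with $f\notin\mathbb F_k$. By (4.6), the limit (5.2) is positive. Thus, for each $x$, $\Delta_\alpha(x)>0$ for all small $\alpha$. If $m$ is finite, then also $\liminf_{\alpha\downarrow0}\alpha^{-m}\Delta_\alpha(x)>0$.

*Case 2: $f\in\mathbb F_m$ and $m<\infty$.* By (4.6) and (5.2) with $k=m$, we have $\alpha^{-m}\Delta_\alpha(x)\to0$.

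*Case 3: $f\in\mathbb F_m$ and $m=\infty$.* For $k\ge0$ we have $\mu_f(r_k)=0$, so (3.1) gives $\|V^f_\alpha r_k\|_w\le\kappa\|h^k\|_w$. The same holds for $f^*$. Letting $\alpha\downarrow0$ in (4.7) yields $\|h^{k+1}\|_w\le\kappa\|h^k\|_w$. By (5.1),

$$\|\Delta_\alpha\|_w\le2(\alpha\kappa)^{k+1}\|h^0\|_w\quad\text{for every }k\ge0.$$

Hence $\Delta_\alpha=0$ for $\alpha<1/\kappa$.

The three cases show that every $f^*\in\mathbb F_m$ is optimal in the required sense. Such an $f^*$ exists by Theorem 4.1, so Case 1 also shows that no $f\notin\mathbb F_m$ is optimal. ∎

**Corollary 5.1.** *Under Assumptions 2.1–2.5, there is a stationary policy that is Blackwell optimal and $m$-discount optimal for every $m\ge-1$.*

*Proof.* Take any element of the nonempty set $\mathbb F_\infty$. ∎

## 6. The transversality condition and two examples

### 6.1. When transversality holds

**Proposition 6.1.** *Suppose that Assumptions 2.1–2.4 hold, and let $f\in\mathbb F$. Each of the following conditions implies (2.3) for $f$, and the first is equivalent to it.*

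(a) *If $g\in\mathbb R$ and $h\in\mathcal H$ satisfy the Poisson equation $g=r_f+L^fh$ a.e., then $g=\mu_f(r)$.*

(b) *There are a positive $W\in C^2(\mathbb R^n)$ and a constant $\beta$ such that $L^fW\le\beta W$ and $w/W\to0$ at infinity. This holds if $w$ has polynomial growth.*

(c) *The ratio of the largest to the smallest eigenvalue of $a(x)$ is bounded. This holds if $\sigma$ is bounded or if $n=1$.*

*Proof.* Lemma 3.2 uses (2.3) only for the policy at hand, so (2.3) implies (a). For the last claim in (b), take for $W$ a large power of $1+|x|^2$, and use the linear growth of $b$ and $\sigma$.

Suppose that (2.3) fails for some $\alpha$ and $x_0$. By (S1) and (S2), the function $\zeta_R(x):=\mathrm E^f_x[e^{-\alpha\tau_R}w(x(\tau_R))]$ solves $L^f\zeta_R=\alpha\zeta_R$ in $O_R$. Applying (S1) to $w$ gives $0\le\zeta_R\le w+d/\alpha$. By (S2), a suitable subsequence converges to a function $\zeta\in\mathcal H$ with

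$$\zeta\ge0,\qquad\zeta(x_0)>0,\qquad L^f\zeta=\alpha\zeta.$$

In particular $\mu_f(\zeta)>0$. We show that each of (a)–(c) contradicts this.

(a) Take $f_j=f$ in the equality in (4.3), which does not use (2.3), and pass to the limit by (S2). For each $v\in B_w$ this gives $h_v\in\mathcal H$ with $v_f+L^fh_v=\mu_f(v)$. Then $h_r+\zeta+\alpha h_\zeta$ solves the Poisson equation with $g=\mu_f(r)+\alpha\mu_f(\zeta)$, contrary to (a).

(b) We may assume $\beta>\alpha$. By (S1), $\mathrm E^f_x[e^{-\beta\tau_R}W(x(\tau_R))]\le W(x)$. On $\partial O_R$ we have $\zeta\le\varepsilon_RW$ with $\varepsilon_R\to0$. So the boundary term in (S1) for $\zeta$, at the rate $\beta$, tends to $0$, and $\zeta=(\beta-\alpha)V^f_\beta\zeta$. By (3.2), $\mu_f(\zeta)=(1-\alpha/\beta)\mu_f(\zeta)$, a contradiction.

(c) We claim that

$$|a(x)\nabla\zeta(x)|\le C_1(1+|x|)\zeta(x). \tag{6.1}$$

Granting this, $W:=(1+|x|^2)\zeta$ satisfies

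$$L^fW=\alpha W+\zeta\,L^f|x|^2+2x\cdot a\nabla\zeta\le\beta W$$

for some $\beta$, and the argument for (b) applies.

To prove (6.1), fix $x$ and put $s:=|\sigma(x)|$ and $\rho:=\theta s^2/(1+|x|)$. Since $\sigma$ is Lipschitz, $s/(1+|x|)$ is bounded. We can therefore choose $\theta>0$, independent of $x$, so that $s/2\le|\sigma|\le3s/2$ within distance $\rho$ of $x$. On $O_1$, the function $\hat\zeta(\xi):=\zeta(x+\rho\xi)$ solves

$$\tfrac12\operatorname{tr}(s^{-2}a\nabla^2\hat\zeta)+\rho s^{-2}b_f\cdot\nabla\hat\zeta-\alpha\rho^2s^{-2}\hat\zeta=0,$$

with $a$ and $b_f:=b(\cdot,f(\cdot))$ evaluated at $x+\rho\xi$. All coefficients are bounded. The leading one is Lipschitz in $\xi$ and, by (c), uniformly elliptic. These bounds do not depend on $x$. Harnack's inequality [8, Corollary 9.25] gives $\sup_{O_{1/4}}\hat\zeta\le C_2\hat\zeta(0)$. The interior estimate [8, Theorem 9.11] and Sobolev's embedding then give $|\nabla\hat\zeta(0)|\le C_3\hat\zeta(0)$. Hence $|a\nabla\zeta|(x)\le C_3s^2\zeta(x)/\rho$, which is (6.1). ∎

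### 6.2. Examples

In both examples we use the known fact that Assumptions 2.1 and 2.2 imply Assumption 2.3. Here is the reason. On a ball, $L^f$ can be written in divergence form, with ellipticity and coefficient bounds independent of $f$. By Aronson's lower bound [5], the time-one density of the process killed on leaving the ball is at least a positive constant, independent of $f$, when both arguments lie in a given smaller concentric ball. This minorization and (2.2) are the hypotheses of Harris' theorem [9]. That theorem gives geometric convergence in the $w$-norm at integer times, with constants depending only on those in its hypotheses. Finally, (2.2) extends the bound to all times.

The first example adapts the strict local martingales of Sin [17]. Spieksma [18] describes the related failure of Dynkin's formula for countable chains.

**Example 6.1.** (*Assumptions 2.1–2.4 do not imply that an optimal policy exists.*) Write the state as $(x,y,z)\in\mathbb R^3$. Let $U=[0,1]$, $q:=1+|z|$, and $\chi:=\min(y,1)$. With four independent Brownian motions, consider

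$$\begin{aligned}
dx&=-2x\,dt+\sqrt2\,(x\,dB_0+dB_1),\\
dy&=-(\chi+1+q)\,dt+\sqrt2\,(\sqrt q\,dB_0+dB_2),\\
dz&=(ux-z)\,dt+\sqrt2\,dB_3,
\end{aligned}$$

and the reward $r:=\chi e^y+u-1$.

*Step 1: the assumptions.* The coefficients are Lipschitz and $a\ge2I$. Direct computation gives

$$L^ue^y=-\chi e^y\le1-e^y,\qquad L^ux^2=2-2x^2,$$

$$L^uy^2\le17+2z^2-(y^-)^2,\qquad L^uz^2\le2+x^2-z^2.$$

Let $w:=1+e^y+2x^2+y^2+3z^2$. Since $(y^+)^2\le e^y$,

$$L^uw\le28-e^y-x^2-(y^-)^2-z^2\le29-w/3.$$

Also $|r|\le2w$. So Assumptions 2.1–2.4 hold.

*Step 2: $\mu_f(r)<0$ for every $f$.* Suppose that $0\le h\in\mathcal H$, $v\in B_w$, and $v_f+L^fh\le0$ a.e. Dropping the nonnegative boundary term in (S1) gives $h\ge V^f_\alpha(\alpha h+v)$. By (3.2),

$$\mu_f(v)\le0. \tag{6.2}$$

With $h=e^y$ we obtain $\mu_f(\chi e^y)\le0$. Hence $\mu_f(r)<0$, except possibly when $f=1$ a.e.

For that case we construct a test function of Has'minskiĭ's type. For $\varphi=\varphi(x,z)$ we have $L^1(e^y\varphi)=e^y(G\varphi-\chi\varphi)$, where

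$$G:=(1+x^2)\partial_x^2+\partial_z^2+2(\sqrt q-1)x\,\partial_x+(x-z)\,\partial_z.$$

On the quadrant $x,z>0$, put $\rho:=z/x$ and $\psi:=\rho+z^{-1/4}$. Where $\psi<1/64$ we have $x>z>1$ and $z^{1/8}>8$. There, by the arithmetic–geometric mean inequality,

$$\begin{aligned}
G\psi&=1+\rho(3+2x^{-2})+\tfrac5{16}z^{-9/4}+\tfrac14z^{-1/4}-\Big(2\rho\sqrt q+\frac{z^{-1/4}}{4\rho}\Big)\\
&\le7-\sqrt2\,z^{1/8}\le-1.
\end{aligned}$$

Let $\varphi:=((1/64-\psi)^+)^3$ on the quadrant and $\varphi:=0$ elsewhere. Its support lies inside the open quadrant, so $\varphi\in C^2(\mathbb R^2)$. Also $0\le\varphi\le1$ and $\varphi\not\equiv0$. Since $\varphi$ is a convex function of $\psi$, the chain rule gives $G\varphi\ge3(1/64-\psi)^2\ge2\varphi$ where $\varphi>0$. Elsewhere $G\varphi=0$. Thus $h:=e^y(1-\varphi)\ge0$ satisfies

$$\chi e^y+e^y\varphi+L^1h\le0.$$

If $f=1$ a.e., then (6.2) gives $\mu_f(r)\le-\mu_f(e^y\varphi)<0$.

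*Step 3: $\sup_f\mu_f(r)=0$.* Let $f_N$ be the indicator of $\{|x|\le N\}$, and let $W_1:=(1+e^{2y})e^{z^2/4}$. Then

$$\frac{L^{f_N}W_1}{W_1}\le(5+2|z|)+\Big(\frac12+\frac{N|z|}2-\frac{z^2}4\Big),$$

which is bounded above. The function $W:=W_1+(1+x^2+y^2+z^2)^2$ dominates a positive multiple of $w^2$, so it satisfies Proposition 6.1(b) for $f_N$. Lemma 3.2 therefore applies to $f_N$. With $h=e^y$, $v=\chi e^y$, and $g=0$, it gives $\mu_{f_N}(\chi e^y)=0$. Since $\mu_{f_N}(w)\le87$,

$$\mu_{f_N}(r)=-\mu_{f_N}(\{|x|>N\})\ge-87/N^2.$$

So the supremum of $\mu_f(r)$ is not attained. By (3.1), no policy is $(-1)$-discount optimal, and hence none is $m$-discount optimal for any $m$, or Blackwell optimal. Yet $(0,e^y)$ is a classical solution of (4.4), with maximizer $f\equiv1$. Thus both Theorem 5.1 and Corollary 5.1 of [12] fail under Assumptions 2.1–2.4 alone.

**Example 6.2.** (*Null sets and Sobolev solutions cannot be avoided.*) Let $n=1$, $U=[0,1]$, and

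$$dx=(u-x)\,dt+\sqrt2\,dB,\qquad r(x,u):=u-x-ux^+.$$

With $w:=1+x^2$ we have $L^uw\le4-w$, and Assumptions 2.1–2.5 hold. Equation (4.4) is solved by $g=0$ and $h^0=\theta-x$ for any constant $\theta$. We have $U^0(x)=[0,1]$ for $x\le0$ and $U^0(x)=\{0\}$ for $x>0$.

Give a Blackwell optimal policy the value $1$ at the single point $x=1$. Its discounted rewards do not change, but it no longer attains the maximum in (4.4) at that point. So the characterization cannot hold pointwise.

Next, put $\eta:=(h^1)'$, which is continuous. The $0$th equation is

$$\theta-x=\eta'-x\eta+\mathbf 1_{\{x\le0\}}\,\eta^+. \tag{6.3}$$

Take $f\in\mathbb F_0$. By (4.6), $\mu_f(h^0)=\mu_f(r)=0$, and $f=0$ a.e. on $(0,\infty)$. Hence

$$\theta=\int x\,d\mu_f=\int f\,d\mu_f\le\mu_f((-\infty,0])\le\tfrac12.$$

The last inequality holds because the density of $\mu_f$ is proportional to $\exp(-x^2/2+\int_0^xf)$.

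On $(0,\infty)$, equation (6.3) says that $(\eta e^{-x^2/2})'=(\theta-x)e^{-x^2/2}$. So $\eta e^{-x^2/2}$ has a limit at $+\infty$, and this limit is $0$ because $h^1=O(x^2)$. Integration gives $\eta(0)=1-\theta\sqrt{\pi/2}>0$. By (6.3), $\eta'$ jumps at $0$, so $h^1\notin C^2$. By the uniqueness in Theorem 4.1, the first two HJB equations have no solution in $C^2\cap B_w$.

## 7. Concluding remarks

Under Assumptions 2.1–2.5 we have obtained the existence and the characterization of $m$-discount optimal and Blackwell optimal policies, together with existence and uniqueness for the HJB equations. When these equations have classical solutions in $B_w$, Theorem 4.1 shows that they coincide with ours, so the sets $U^k(x)$ are those of [12]. The proof also shows that all Blackwell optimal policies have the same discounted reward for $0<\alpha<\delta/C$, and it never uses the local Lipschitz condition on $r$.

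As in [12], the competing policies are stationary and only the drift is controlled. The latter restriction enters through (4.2), where the second derivatives appear linearly and therefore pass to weak limits.
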